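# Resilient Average Consensus by Detection and Compensation: A Conservation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exact consensus theorem of Zheng, He, He, Zhao and Fang for their deterministic detection-compensation-based consensus (D-DCC) algorithm. The model is theirs: the network is undirected, misbehaving nodes are pairwise non-adjacent, and the nodes left after isolation are connected. Their proof takes for granted that the inputs decay exponentially and that the stored compensation is eventually injected. From one conserved quantity and one contraction, we prove that the exact average is reached *if and only if* the inputs of the remaining nodes and the total stored compensation tend to zero. This contains their theorem under its two premises, and examples show that neither premise can simply be omitted. The same argument identifies the limit of the stochastic variant S-DCC under these two limit conditions. That limit is unbiased under additional independence hypotheses, but not in general.

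## 1 INTRODUCTION

Average consensus lets networked agents compute the mean of their initial values through local communication. A single node that departs from the protocol can change the outcome, and defenses fall into two groups.

Methods in the first group discard extreme values, as in the W-MSR algorithm studied by LeBlanc *et al.* [3]. On sufficiently robust graphs they give agreement within the range of the normal initial values, but not necessarily on the average.

Methods in the second group identify and remove the offenders, as in Pasqualetti *et al.* [4]. To recover the average, the past influence of these nodes must also be undone. Zheng *et al.* [1], [2] do this with D-DCC, in which neighbors measure an error from two-hop information and inject its negative. Hadjicostis and Domínguez-García [5] and Yuan and Ishii [6] reach the exact average with running sums. Their arguments rest on invariants, but concern different algorithms.

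The exactness of D-DCC is Theorem 1 of [1]. Its proof imports a convergence theorem for exponentially decaying, zero-sum inputs, of the kind used in privacy-preserving averaging [7]. It then restricts attention to one misbehaving node and evaluates infinite series of inputs in two cases, according to whether that node is isolated.

All of these steps become unnecessary if compensation is counted when it is *stored* rather than when it is injected. The ingredients are classical. Conservation of mass is familiar from Kempe *et al.* [8], and our invariant is closest to the sum of states and surpluses of Cai and Ishii [9]. The contraction is the standard one for linear averaging [10]. The contributions are as follows.

- We prove Theorem 1 of [1] for any number of misbehaving nodes at once, without a cited convergence theorem. The two premises of the original proof are relaxed to a necessary and sufficient condition.
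- We show that the printed algorithm does not itself enforce these premises, so the statement is false if they are left out. A modified isolation test and an explicit injection rule enforce our condition.
- For S-DCC we obtain the limit under the same condition, and its mean and variance under independence hypotheses. A counterexample shows that Theorem 2 of [1] does not hold as stated.

Section 2 fixes the model and Section 3 recalls the algorithms. Section 4 contains the proofs, Section 5 gives three examples, and Section 6 concludes. Statement numbers and counterexamples refer to the arXiv text [1], which we have not compared with the journal text [2].

*Notation:* $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Expectation and variance are written $\mathbb E$ and $\mathbb D$.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Network Model

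Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph with at least two nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The nodes are divided into normal nodes $\mathcal V_s$ and misbehaving nodes $\mathcal V_m$.

Let $\mathcal V(k)$ be the set of nodes that are *active*, i.e., not yet isolated, at time $k$. These sets decrease from $\mathcal V(0)=\mathcal V$, so they equal a fixed set $\mathcal V_r$ from some time $K$ on. Put $r=|\mathcal V_r|$, and let $\mathcal G_r$ be the subgraph induced by $\mathcal V_r$.

### 2.2 Consensus Algorithms

In round $k$ the states evolve by

$$x_u(k+1)=\sum_{v\in\mathcal V(k)}w_{uv}\,x_v(k)+\varepsilon_u(k),\qquad u\in\mathcal V(k).\tag{1}$$

The weights depend only on the current active set. They form a doubly stochastic matrix, with $w_{uv}>0$ exactly when $u=v$ or $u,v$ are adjacent. The Metropolis and Perron weights of [1] have these properties.

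For a normal node, $\varepsilon_u(k)$ is a compensation input of its choice. For a misbehaving node, $x_u$ is the state it broadcasts, and (1) defines its error $\varepsilon_u(k)$.

### 2.3 Information Set and Misbehavior Model

Neighbors first exchange their true initial states and degrees, and they know each other's weights. After round $k$, node $i$ sends one common message to its neighbors. It contains $x_i(k+1)$ and a report $x_j^{(i)}(k)$ of each neighbor's previous state.

As in [1], an indicator exempts compensating normal nodes from being checked, and misbehaving nodes cannot use this exemption. Hence only misbehaving nodes give rise to compensation or are isolated. The three assumptions of [1] are the following.

**Assumption 1.** No edge joins two misbehaving nodes.

**Assumption 2.** A misbehaving node may falsify its own state and falsify or omit reports, but may not add entries. An omitted report is read as $0$.

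**Assumption 3.** When a node is isolated, all its neighbors stop communicating with it permanently.

In particular, all $d_i$ neighbors of a misbehaving node $i$ are normal and stay active.

### 2.4 Problem of Interest

As in [1, Section 2.4], $\mathcal G_r$ is assumed connected. *Resilient average consensus* means

$$\lim_{k\to\infty}x_j(k)=\bar x:=\frac1r\sum_{u\in\mathcal V_r}x_u(0)\qquad\text{for all }j\in\mathcal V_r.\tag{2}$$

## 3 DETECTION AND COMPENSATION DESIGN

The designs in this section are due to [1].

### 3.1 Detection Strategies

A neighbor $j$ of an active misbehaving node $i$ computes two residuals (we write the self-weight explicitly):

$$\varepsilon_i^{j(1)}(k)=w_{ij}\big(x_j^{(i)}(k)-x_j(k)\big),$$

$$\varepsilon_i^{(2)}(k)=x_i(k+1)-w_{ii}x_i(k)-\sum_{v\in\mathcal N_i}w_{iv}x_v^{(i)}(k).$$

We call $\varepsilon_i^j=\varepsilon_i^{j(1)}+\varepsilon_i^{(2)}/d_i$ the *share* of $j$. When the shares are added, the reports cancel, and (1) gives

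$$\sum_{j\in\mathcal N_i}\varepsilon_i^j(k)=\varepsilon_i(k).\tag{3}$$

### 3.2 Compensation Schemes & D-DCC Algorithm

Each normal node $j$ keeps a compensator $\eta_j$, initially $0$. We set $\eta_i\equiv0$ for misbehaving nodes, and write $\eta_u(k)$ for the value at the start of round $k$. The thresholds have parameters $\alpha_j>0$ and $0\le\rho_j<1$.

**Algorithm 1 (D-DCC, round $k$).**

1. *Update.* Each normal node $j$ chooses $\varepsilon_j(k)$ and subtracts it from $\eta_j$. The states are updated by (1).
2. *Schemes I and II.* For each active misbehaving node $i$, every $j\in\mathcal N_i$ subtracts $\varepsilon_i^j(k)$ from $\eta_j$.
3. *Isolation and Scheme III.* Such a node $i$ is isolated if, for some $j\in\mathcal N_i$,
$$|\varepsilon_i^{j(1)}(k)+\varepsilon_i^{(2)}(k)|>\alpha_j\rho_j^k.\tag{4}$$
In that event every $j\in\mathcal N_i$ adds $(x_i(k+1)-x_i(0))/d_i$ to $\eta_j$.

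No formula for the choice in step 1 is given in [1]. The analysis there treats two properties as part of the algorithm.

- **(P1)** $|\varepsilon_u(k)|\le\alpha\rho^k$ for all $u\in\mathcal V_r$, with constants $\alpha>0$ and $0\le\rho<1$. This is asserted in Section 3.2 of [1] and used at the start of the proof of its Theorem 1.
- **(P2)** The stored compensation is eventually injected: $\sum_j\eta_j(k)\to0$. This is how [1] passes from its equation (13), on stored amounts, to its equations (7) and (14), on inputs.

### 3.3 S-DCC Algorithm

Under link failures, each round is checked only with probability $p$. A further Scheme IV charges each unchecked round with the mean of the observed errors.

We adopt the accounting used in the proof of [1, Theorem 2]. Equation (1) stays in force, and the neighbors of a node check it in the same rounds. The errors of node $i$ lie in a finite window $I_i$ of $L_i$ rounds. Of these, $M_i\ge1$ are checked, with mean error $\bar\varepsilon_i$.

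Over finitely many rounds, Schemes I, II and IV store a total of $-\hat L_i\bar\varepsilon_i$, where $\hat L_i$ is the neighbors' estimate of $L_i$. The error left uncompensated is therefore

$$R=\sum_{i\in\mathcal V_m}\Big(\sum_{k\in I_i}\varepsilon_i(k)-\hat L_i\bar\varepsilon_i\Big).\tag{5}$$

## 4 Performance Analysis

We first prove the exact consensus theorem and then reuse its proof for S-DCC. Vectors are now indexed by $\mathcal V_r$. Let $W$ be the weight matrix of $\mathcal G_r$, and let $J=\mathbf 1\mathbf 1^\top/r$.

### 4.1 Analysis of D-DCC

We begin with the standard contraction, proved here for completeness.

**Lemma 1.** *If $\mathcal G_r$ is connected, then $\lambda:=\|W-J\|<1$.*

*Proof.* Choose a unit vector $z$ with $\|(W-J)z\|=\lambda$, and put $y=z-Jz$. Then $\|y\|\le1$ and $(W-J)z=Wy$. If $y=0$, then $\lambda=0$. Otherwise $y$ is not constant, so it differs at the ends of some edge. Jensen's inequality is strict in the rows of those ends, whence

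$$\lambda^2=\sum_u\Big(\sum_vw_{uv}y_v\Big)^2<\sum_{u,v}w_{uv}y_v^2=\|y\|^2\le1.\qquad\blacksquare$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathcal G_r$ be connected. An execution of D-DCC achieves (2) if and only if*

$$\varepsilon_u(k)\to0\ \text{ for all }u\in\mathcal V_r,\qquad\text{and}\qquad\sum_{u\in\mathcal V_r}\eta_u(k)\to0.\tag{6}$$

*In particular, (2) holds under (P1) and (P2), which is Theorem 1 of [1].*

*Proof.* First, we show that

$$S(k):=\sum_{u\in\mathcal V(k)}\big(x_u(k)-x_u(0)+\eta_u(k)\big)=0\qquad\text{for all }k.\tag{7}$$

Clearly $S(0)=0$. In step 1, the weights preserve the sum of the states, and each normal input only moves from $\eta_j$ to $x_j$. So $S$ changes by the sum of the errors of the active misbehaving nodes. By (3), step 2 subtracts exactly this sum. Step 3 deletes the term $x_i(k+1)-x_i(0)$ of each newly isolated node and adds the same amount to its neighbors' compensators. This proves (7).

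Next, let $k\ge K$ and $e(k)=x(k)-\bar x\mathbf 1$. Identity (7) reads $Je(k)=-J\eta(k)$. Hence

$$e(k+1)=We(k)+\varepsilon(k)=(W-J)e(k)+g(k),\qquad g(k):=\varepsilon(k)-J\eta(k).\tag{8}$$

By Lemma 1, for $k\ge m\ge K$,

$$\|e(k)\|\le\lambda^{k-m}\|e(m)\|+\frac{1}{1-\lambda}\sup_{l\ge m}\|g(l)\|.$$

If (6) holds, then $g(l)\to0$. Letting $k\to\infty$ and then $m\to\infty$ gives $e(k)\to0$, which is (2).

Conversely, if $e(k)\to0$, then $\varepsilon(k)=e(k+1)-We(k)\to0$ and $J\eta(k)=-Je(k)\to0$. $\blacksquare$

**Remark 1.** The proof never uses the form of test (4), so it applies to any rule for isolating misbehaving nodes. It also covers any doubly stochastic $W$ with $W^k\to J$. In that case $(W-J)^k=W^k-J\to0$, so $W-J$ is a strict contraction for the norm $\sum_{k\ge0}\|(W-J)^kz\|$. This norm can replace the Euclidean one.

**Remark 2.** Table 1 compares the two proofs.

*Table 1. Proofs of exact consensus for D-DCC.*

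| | Proof in [1] | Proof above |
|---|---|---|
| Convergence | Cited theorem on zero-sum inputs | Recursion (8) |
| Value of the limit | Infinite series of inputs | Finite identity (7) |
| Isolated and retained nodes | Two cases | One argument |
| Several misbehaving nodes | Reduced to one node | Treated together |
| Decay of inputs | Exponential | Any rate |
| Condition obtained | Sufficient | Necessary and sufficient |

Examples 1 and 2 below show that Algorithm 1 as printed enforces neither half of (6). The following version enforces both. It also respects the restriction $|\varepsilon_j(k)-\varepsilon_j(k-1)|\le\delta$ of [1, Remark 1].

**Corollary 1.** *Let Assumptions 1–3 hold and let $\mathcal G_r$ be connected. Replace (4) by $|\varepsilon_i^j(k)|>\alpha_j\rho_j^k$. Fix $\delta>0$, and let each normal node take for $\varepsilon_j(k)$ the point of $[-\delta/2,\delta/2]$ nearest to $\eta_j(k)$. Then (2) holds, whatever errors the misbehaving nodes choose.*

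*Proof.* A misbehaving node in $\mathcal V_r$ passes every test. Its shares therefore tend to $0$, and so does its error, by (3).

For a normal node $j$ and $k\ge K$, let $b_j(k)$ be the sum of its shares in round $k$. Then $b_j(k)\to0$ and

$$|\eta_j(k+1)|\le\max\{|\eta_j(k)|-\delta/2,\,0\}+|b_j(k)|.$$

Once $|b_j|$ stays below $\delta/4$, the value $|\eta_j|$ falls by at least $\delta/4$ per round until it is at most $\delta/2$. From then on $|\eta_j(k+1)|\le|b_j(k)|$. Thus $|\varepsilon_j(k)|\le|\eta_j(k)|\to0$, so (6) holds. Apply Theorem 1 and Remark 1. $\blacksquare$

### 4.2 Analysis of S-DCC

Theorem 2 of [1] asserts that the limit of S-DCC is unbiased, obeys a variance bound, and lies within a fixed distance of $\bar x$. Example 3 refutes the first and third assertions. The calculation in [1] treats the windows as independent of the errors, although the errors determine when isolation occurs. The next result makes that independence a hypothesis.

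Let $\mathcal F$ be the $\sigma$-field generated by the windows, the checked rounds and the estimates $\hat L_i$.

**Corollary 2.** *In the setting of Section 3.3, let Assumptions 1–3 hold, let $\mathcal G_r$ be connected, and let (6) hold. Then every state in $\mathcal V_r$ converges to $x_\infty=\bar x+R/r$.*

*Suppose further that:*

- *$\mathcal V_r$ is non-random;*
- *$L_i$ and $\hat L_i$ are square integrable and have equal means;*
- *given $\mathcal F$, the errors in the windows are independent, and those of node $i$ have a fixed mean $\nu_i$ and variance $\sigma_{\varepsilon_i}^2$.*

*Then $\mathbb E[x_\infty]=\bar x$ and*

$$r^2\,\mathbb D[x_\infty]=\sum_{i\in\mathcal V_m}\sigma_{\varepsilon_i}^2\,\mathbb E\Big[L_i-M_i+\frac{(\hat L_i-M_i)^2}{M_i}\Big]+\mathbb D\Big[\sum_{i\in\mathcal V_m}\nu_i(L_i-\hat L_i)\Big].\tag{9}$$

*Proof.* The count that proved (7) now gives $S(k)=R$ for all large $k$. With $e(k)=x(k)-(\bar x+R/r)\mathbf 1$, this again reads $Je(k)=-J\eta(k)$. So (8) holds and $e(k)\to0$.

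In (5), the $L_i-M_i$ unchecked errors of node $i$ have coefficient $1$, and the $M_i$ checked errors have coefficient $1-\hat L_i/M_i$. These coefficients sum to $L_i-\hat L_i$, and their squares sum to $L_i-M_i+(\hat L_i-M_i)^2/M_i$. Thus $\mathbb E[R\mid\mathcal F]=\sum_i\nu_i(L_i-\hat L_i)$, which has mean zero. The law of total variance gives (9). $\blacksquare$

**Remark 3.** When $\hat L_i=L_i$ is the isolation time, the term of node $i$ in the first sum of (9) is the expectation of the quantity $D_m$ of [1]. We do not claim the expression $D_f$ given there for faulty nodes. Under the stated hypotheses, (9) takes its place.

## 5 Numerical Evaluations

The following examples are computed exactly. Each has normal nodes $1,2$, misbehaving node $3$ and $x(0)=0$, so $\bar x=0$. Each satisfies Assumptions 1–3 and has $\mathcal G_r$ connected.

### 5.1 Performance of D-DCC

Take the triangle with all weights $1/3$ and $\alpha_j=1$.

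**Example 1 ((P2) cannot be omitted).** Node $3$ reports truthfully and makes the single error $\varepsilon_3(0)=1$, which does not trigger (4). The normal nodes choose $\varepsilon_j\equiv0$. This choice never increases $|\eta_j|$, as [1] requires, and (P1) holds. Yet all states equal $1/3$ from time $2$ on.

**Example 2 ((P1) cannot be omitted).** In every round, node $3$ reports $x_j^{(3)}(k)=x_j(k)+3$ for $j=1,2$, and chooses its state so that $\varepsilon_3^{(2)}(k)=-1$. Then $\varepsilon_3^{j(1)}(k)=1$, so the left side of (4) vanishes and node $3$ is never isolated. However, $\varepsilon_3(k)=1$ by (3), so (2) fails for every injection rule by Theorem 1.

The failure persists when (P2) holds. Multiply both residuals by $(-1)^k/4$, so that $\varepsilon_3(k)=(-1)^k/4$, and let the normal nodes anticipate this by choosing $\varepsilon_j(k)=-(-1)^k/8$. Then $\eta_j(k)=0$ for all $k$, while the first half of (6) still fails.

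### 5.2 Performance of S-DCC

**Example 3 (the limit can be biased and unbounded).** Take the path $1-2-3$, so that only node $2$ checks node $3$. Node $3$ reports truthfully and has $\varepsilon_3(0)=0$. Its errors in rounds $k\ge1$ are independent and uniform on $\{1,3\}$. Each of these rounds is checked with probability $p\in(0,1)$, independently of everything else. As in the proof in [1], the window runs from round $1$ to the isolation round $T$, and $\hat L_3=L_3=T$.

Let the threshold be $8\cdot4^{-k}$. It equals $2$ in round $1$ and is below $1$ afterwards, so $T$ is almost surely finite. The normal nodes take $\varepsilon_j(k)=\eta_j(k)$, so (6) holds. By the first part of Corollary 2, $x_\infty=R/2$, where $R$ is the sum of $\varepsilon_3(k)-\bar\varepsilon_3$ over the unchecked rounds of the window. There are three possibilities.

1. Round $1$ is unchecked. Then $T$ is the first checked round, which is independent of the errors, and $\bar\varepsilon_3=\varepsilon_3(T)$. The conditional mean of $R$ is $0$.
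2. Round $1$ is checked and its error is $3$. Then $T=1$ and $R=0$.
3. Round $1$ is checked and its error is $1$, which has probability $p/2$. Then $T$ is the next checked round and $\bar\varepsilon_3=(1+\varepsilon_3(T))/2$. The expected number of unchecked rounds is $(1-p)/p$. Given $T$, each contributes $2-3/2=1/2$ in expectation.

Therefore

$$\mathbb E[x_\infty]=\frac12\cdot\frac p2\cdot\frac{1-p}{p}\cdot\frac12=\frac{1-p}{8}\ne\bar x.$$

Moreover, for every $t\ge2$, with positive probability the first check occurs in round $t$ and the errors are $3,\dots,3,1$. Then $x_\infty=t-1$. So no fixed bound on $|x_\infty-\bar x|$ holds.

## 6 CONCLUSION

The exactness of D-DCC follows from one conservation law and one contraction. For non-adjacent misbehaving nodes and a connected remaining network, the average is reached precisely when the remaining inputs and the total stored compensation vanish. Under the same conditions, S-DCC misses the average by $R/r$, which need not have mean zero.

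Two questions remain. The first is to bound the bias of S-DCC when isolation depends on the observed errors. The second is to find a substitute for identity (3) when misbehaving nodes may be adjacent.
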